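# Inverse-Weighted Randomized Kaczmarz Locks onto Two Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling equations with probability proportional to $|r|^{-q}$, where $r$ is the residual, was recently proposed as a way to protect the randomized Kaczmarz method from sparse corruptions. We determine where this method ends up. For every $q>0$, every matrix in general position and almost every start, it almost surely ends by alternating between two equations, and its limit satisfies no others. This happens even without corruption. An integral test shows more generally that no fixed, positive, non-increasing weighting function gives almost sure recovery on such a system when it is inconsistent. For consistent Gaussian systems with $m=n^\alpha$ rows, $\alpha>5/4$, we find the limit law of the number of rows ever used for every $q>1/2$. We also prove a sharp transition at $q_c=\alpha+\frac32-\sqrt{\alpha^2+\alpha+\frac94}$. Above $q_c$, the method removes a vanishing fraction of the initial error. Below $q_c$, it reaches stretched-exponential accuracy before it stops.

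## 1 Introduction

The randomized Kaczmarz (RK) method solves an overdetermined linear system by projecting onto one randomly chosen equation at a time. On consistent systems it converges linearly [2]. It loses this property when $b=Ax^*+c$ for a sparse corruption $c$, since one projection onto a corrupted equation can undo all earlier progress.

Chen et al. [1] address this with generalized weighted RK (GWRK), which samples a row with probability proportional to a function $f$ of its absolute residual. Among their choices, the inverse weights $f(r)=r^{-q}$ are the only ones that need no threshold, quantile or scale estimate. For $1\le q\le2$ they give a one-step error bound and report extremely slow convergence, which they attribute to the caution of the rule.

This suggests a basic question: *Where do the iterates go when rows are sampled by an inverse power of their residuals?*

The answer comes from a feedback effect. After short projections onto rows $i$ and $j$, row $i$ has a very small residual and hence a very large weight. Sampling it gives row $j$ a larger weight still. We show that this loop eventually captures the method, and we compute how much progress is made beforehand.

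We first fix notation (Section 1.1), then list our contributions (Section 1.2) and discuss earlier work (Section 1.3).

### 1.1 Notation

The matrix $A\in\mathbb R^{m\times n}$ has unit rows $a_i$, and $m,n\ge3$. The submatrix with rows in $J$ is $A_J$. We write
$$r_j(x)=\langle a_j,x\rangle-b_j,\qquad H_j=\{x:r_j(x)=0\},\qquad e^{(t)}=x^{(t)}-x^*.$$
Let $\rho_{ij}=\langle a_i,a_j\rangle$, and let $\bar\rho$ and $\underline\rho$ be the largest and smallest values of $|\rho_{ij}|$ over $i\ne j$. We say that $A$ is in *general position* if any three rows are linearly independent and no two are orthogonal.

The method *locks* if it eventually alternates between two rows forever. The number of distinct rows it ever samples is $N$. The standard normal density is $\phi$, and $\kappa_q=\int|y|^{-q}\phi(y)\,dy$ for $q<1$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $C,c_0$ may change from line to line. All statements concern exact arithmetic.

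### 1.2 Contributions

1. **Almost sure locking.** For every $q>0$ and every right-hand side, inverse weighting converges to a point satisfying exactly two equations (Theorem 1).

2. **An integral test for fixed weights.** Any singularity of $f$ strong enough to allow convergence on an inconsistent system is also strong enough to cause locking (Theorem 2).

3. **Immediate locking for $q\ge1$.** On Gaussian systems, corrupted or not, the exponents considered in [1] use only $O_P(1)$ rows. For $q>1$, w.h.p. only the first two sampled rows are ever used (Theorem 5).

4. **A limit law and a sharp transition.** For $1/2<q<1$ we prove an exponential limit law for $N$ and for the logarithm of the final error, with explicit constants (Theorem 6). This locates the critical exponent and gives the limit law at criticality (Corollary 7).

### 1.3 Related Work

#### 1.3.1 Weighted randomized Kaczmarz methods

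Steinerberger [3] proved that sampling by any positive power of the residual achieves at least the RK rate on consistent systems. Coleman [4] studies the same family asynchronously. For negative powers, the only earlier result we know is the one-step bound in [1, Section 2.1.3], whose authors doubt that it can be iterated. Theorem 1 shows that no convergence guarantee is possible for any negative power.

#### 1.3.2 Quantile randomized Kaczmarz methods

Quantile RK samples among rows whose residuals lie below a quantile. It converges linearly on well-conditioned systems with a small corruption fraction [5, 6]. Recent work treats subsampled quantiles [7] and streaming data [8]. These weights are bounded and adapt to the residual vector, so our negative results do not apply to them.

#### 1.3.3 Reinforced random walks

Locking resembles the attracting edge of strongly reinforced random walks [9, 10], and our integral test parallels their summability condition on reciprocal weights. Attraction times for those walks are studied in [11]. There the weights are functions of visit counts, whereas here each projection changes every weight through the geometry of $A$. We borrow the idea of a continuous-time embedding from Rubin's construction, described in [9]. Lemma 11 uses a discrete form of Tanaka's local time argument.

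## 2 Singular weights and locking

We study GWRK with a weighting function that does not change between iterations.

> **Algorithm 1 (GWRK [1] with fixed $f$).** For $t=1,2,\dots$, sample $i_t=j$ with probability proportional to $f(|r_j(x^{(t-1)})|)$, and set
> $$x^{(t)}=x^{(t-1)}-r_{i_t}(x^{(t-1)})\,a_{i_t}.$$

We set $f(0)=0$, as [1] does for inverse weights. A finite positive value would only insert idle steps.

Starting from $x\in H_i$, the alternation $j,i,j,i,\dots$ has step lengths $|r_j(x)||\rho_{ij}|^h$, $h=0,1,\dots$. It converges to the projection of $x$ onto $H_i\cap H_j$.

**Theorem 1 (Locking).** *Let $A$ be in general position, let $b$ be arbitrary, and let $f(r)=r^{-q}$ with $q>0$. For almost every $x^{(0)}$, Algorithm 1 locks almost surely, and its limit satisfies exactly two equations. In particular, if at least three equations are uncorrupted, then $\mathbb P(x^{(t)}\to x^*)=0$.*

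**Theorem 2 (Integral test).** *Let $A$ be in general position, and let $f$ be positive and non-increasing on $(0,\infty)$. Put*
$$I(f)=\int_0^1\frac{dr}{r f(r)}.$$
*For almost every $x^{(0)}$ the following hold.*

*(a) If $I(f)<\infty$, then with positive probability the method locks and its limit satisfies exactly two equations.*

*(b) If $I(f)=\infty$, then almost surely the iterates converge to a solution when $Ax=b$ is consistent, and have no limit when it is inconsistent.*

**Remark 1.** On an inconsistent system with at least three uncorrupted equations, neither case gives almost sure recovery. A successful non-increasing weight must therefore vanish somewhere or change with the iteration. This makes rigorous the obstruction noted in [1, Remark 1], and extends it to unbounded weights.

**Remark 2.** In floating point, the two locked residuals soon reach rounding level, and a residual rounded to zero loses its weight. This may explain the slow decrease observed in [1]. We do not analyze that effect.

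The proofs use two lemmas.

**Lemma 3.** *Let $A$ be in general position and put $\theta=\underline\rho/(2m)$. For almost every $x^{(0)}$, along every index sequence without immediate repetitions, the following hold for $t\ge1$ and $j\ne i_t$.*

1. *The residual $r_j(x^{(t)})$ is nonzero, and $|r_j(x^{(t)})|\ge\theta^t$ for all large $t$.*
2. *The projection of $x^{(t)}$ onto $H_{i_t}\cap H_j$ lies on no third hyperplane.*

*Proof.* Projection from $H_i$ to $H_j$ is an affine bijection with smallest singular value $|\rho_{ij}|$. For a fixed sequence, $x^{(0)}\mapsto x^{(t)}$ is therefore an affine map onto $H_{i_t}$, with nonzero singular values at least $\underline\rho^{\,t-1}$. Each residual in the statement is a nonconstant affine function on $H_{i_t}$, so it vanishes only for a null set of starts. There are countably many such functions.

Within a fixed ball, the starts for which some sequence and some $j\ne i_t$ give $|r_j(x^{(t)})|<\theta^t$ have volume $O((m\theta/\underline\rho)^t)=O(2^{-t})$. The Borel–Cantelli lemma finishes the proof. ∎

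**Lemma 4.** *Let $A$ be in general position and $f(r)=r^{-q}$. Suppose that $x$ lies only on $H_i$ and that row $j$ is sampled next. Put $\Theta=\sum_{k\ne i,j}|r_j(x)/r_k(x)|^q$. The probability that the method ever leaves the pair $\{i,j\}$ is at most*
$$\frac{(2\bar\rho)^q\,\Theta}{(1-\bar\rho)^q(1-\bar\rho^{\,q})}.$$

*Proof.* We may assume the bound is below one. Then $|r_k(x)|>2\bar\rho|r_j(x)|/(1-\bar\rho)$ for $k\ne i,j$. The whole alternation changes $r_k$ by at most $\bar\rho|r_j(x)|/(1-\bar\rho)$, so $|r_k|$ keeps at least half its size. The probability of leaving after $h\ge1$ steps is thus at most $2^q\bar\rho^{\,qh}\Theta$. Sum over $h$. ∎

We now prove the two theorems.

*Proof of Theorem 1.* Take a start as in Lemma 3. At any later reachable point, order the absolute residuals as $0=d_1<d_2\le\dots\le d_m$, and put $d_{m+1}=\infty$. We claim that for $2\le k\le m$ there are $\epsilon_k,\pi_k\in(0,1]$, depending only on $A$ and $q$, such that
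$$d_2\le\epsilon_kd_{k+1}\quad\Longrightarrow\quad\text{the method locks with probability at least }\pi_k.$$
Call the inequality on the left *condition $k$*.

For $k=2$, the row attaining $d_2$ is sampled with probability at least $1/m$. Lemma 4 then applies with $\Theta\le m\epsilon_2^q$, and we take $\epsilon_2$ small.

Let $k\ge3$. We may assume that condition $k$ holds at $x$ and condition $k-1$ fails, so that $d_3<d_2/\epsilon_{k-1}$. Let $i,j,j'$ attain $d_1,d_2,d_3$. Let $y$ and $y'$ be the projections of $x$ onto $H_i\cap H_j$ and $H_i\cap H_{j'}$.

The vectors $x-y$ and $x-y'$ have length at least $d_2$ and lie on distinct lines determined by $A$. Hence $\|y-y'\|\ge c_0d_2$. The vector $y-y'$ lies in the span of $a_i,a_j,a_{j'}$, and its inner products with them are $0$, $-r_j(y')$ and $r_{j'}(y)$. After exchanging $j$ and $j'$ if necessary, we obtain $|r_{j'}(y)|\ge c_0d_2$.

Follow the alternation on $\{i,j\}$. Its step lengths are at most $\bar\rho^{\,h}d_2/\epsilon_{k-1}$. Choose $\epsilon_k$ so small that their sum is at most $d_{k+1}/2$. The $m-k$ farthest rows then keep residuals at least $d_{k+1}/2$, which is at least $d_2$ and at least every step length. After a bounded number $L$ of steps, row $j'$ has residual at least $c_0d_2/2$, while the next step has length at most $\epsilon_{k-1}\min(1,c_0/2)d_2$. So condition $k-1$ holds by then.

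Consider an earlier point of this path where condition $k-1$ fails, and let $\sigma$ be the length of the next alternation step. At least $m-k+1$ rows have residual at least $\sigma$ there. The smallest nonzero residual therefore exceeds $\epsilon_{k-1}\sigma$, and the alternation step has probability at least $\epsilon_{k-1}^q/m$. This proves the claim with $\pi_k=(\epsilon_{k-1}^q/m)^L\pi_{k-1}$.

Condition $m$ always holds. Thus the conditional probability of locking is always at least $\pi_m$, and Lévy's zero–one law shows that locking is almost sure. Lemma 3 identifies the limit. ∎

*Proof of Theorem 2.* For any $\lambda>0$ and $0<\vartheta<1$, the series $\sum_t1/f(\lambda\vartheta^t)$ converges exactly when $I(f)<\infty$.

(a) Almost every start has no zero residual. Follow the alternation on rows 1 and 2 from such a start. By Lemma 3, all other residuals stay bounded away from zero, so their total weight is bounded. The probabilities of leaving the path are less than one and summable. The path therefore has positive probability.

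(b) Suppose the residuals stay bounded by $R$. By Lemma 3, for large $t$ each row $j\ne i_t$ is sampled next with probability at least $f(R)/(mf(\theta^t))$. These bounds are not summable. By the conditional Borel–Cantelli lemma, almost surely every row is sampled infinitely often if the iterates are bounded. Any limit must then satisfy all equations, which settles the inconsistent case.

In the consistent case the distance to a solution never increases, so the iterates are bounded. In finite dimensions, a product of orthogonal projections onto finitely many subspaces, each occurring infinitely often, converges to the projection onto their intersection [12]. Translating by a solution completes the proof. ∎

### 2.1 Special Cases: Gaussian Systems

We next ask how far the method gets before it locks. From now on, $f(r)=r^{-q}$ and the rows are independent normalized Gaussian vectors. The vectors $x^{(0)}\ne x^*$ and $c$ are deterministic. We let $n\to\infty$ with $m\ge n$ and $m=n^{\alpha+o(1)}$ for a fixed $\alpha\ge1$. Probabilities include the randomness of $A$.

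When $c=0$ the error never increases, and we define $\mathcal R=\lim_t\|e^{(t)}\|^2/\|e^{(0)}\|^2$. Put $M=mn^{-q/2}$ and, for $1/2<q<1$,
$$p=\frac{\sqrt{2\pi}\;\kappa_{1-q}}{q\,\kappa_q^{1/q}\,\sin\!\big(\pi(1-q)/q\big)}\;M^{-(1-q)/q}.\tag{1}$$
Table 1 summarizes the results for $c=0$ and $\alpha>5/4$.

| Exponent | Rows ever used | Final relative squared error |
|---|---|---|
| $q>1$ | $2$ | $1-o(1)$ |
| $q=1$ | $1+\mathrm{Geometric}(1/(2\alpha))$ | $1-o(1)$ |
| $q_c<q<1$ | exponential on the scale $1/p\ll n$ | $1-o(1)$ |
| $1/2<q<q_c$ | exponential on the scale $1/p\gg n$ | $e^{-(1-q+o(1))N/n}$ |
| $0<q\le1/2$ | at least $Mn^{-\epsilon}$ | at most $\exp(-Mn^{-1-\epsilon})$ |

*Table 1: Asymptotic behavior of inverse weighting.*

Let $\mu$ be the uniform law on the unit sphere and put $\ell=\log n$. We use two standard facts.

**(F1)** Let $v_1,\dots,v_d$ be boundedly many unit vectors with Gram matrix $\succeq I/4$, and let $a\sim\mu$. Then $(\sqrt n\langle a,v_h\rangle)_h$ has density at most $Ce^{-\|y\|^2/C}$. For orthonormal vectors, the density is proportional to $(1-\|y\|^2/n)_+^{(n-d-2)/2}$ and converges uniformly to the standard normal density.

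**(F2)** W.h.p., $\bar\rho\le\ell/\sqrt n$ and $|\langle a_j,e^{(0)}\rangle|\le\ell\|e^{(0)}\|/\sqrt n$ for all $j$. Moreover, $\|A_J\|^2\le\ell^2(1+|J|/n)$ for all $J$, and $A_JA_J^\top\succeq I/4$ whenever $|J|\le n/\ell^2$.

The matrix bounds in (F2) follow by a union bound over $J$. Indeed, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [13].

#### 2.1.1 Exponents $q\ge1$

**Theorem 5 (Immediate locking).** *Suppose $c$ has at most $\beta m$ nonzero entries, for a fixed $\beta<1$.*

*(a) If $q>1$, then $N=2$ w.h.p., and $\sup_t\|x^{(t)}-x^{(0)}\|=O_P\big(\|e^{(0)}\|/(m\sqrt n)\big)$.*

*(b) If $q=1$, then $\sup_t\|x^{(t)}-x^{(0)}\|=o_P(\|e^{(0)}\|/\sqrt n)$, and for each $k\ge1$,*
$$\mathbb P(N=k+1)\to\frac1{2\alpha}\Big(1-\frac1{2\alpha}\Big)^{k-1}.$$

*Proof.* Rescale so that $\|e^{(0)}\|^2=n$.

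(a) The initial residuals $r_j$ are independent with uniformly bounded densities. At least $(1-\beta)m$ of these densities are bounded below on $[-1,1]$. Hence the two smallest $|r_j|$ are $O_P(1/m)$, and $1/\min_j|r_j|=O_P(m)$. For every $R>0$,
$$\mathbb E\sum_j|r_j|^{-q}\mathbf 1\{|r_j|>R/m\}\le Cm^qR^{1-q}.$$
It follows that the total weight is $O_P(m^q)$ and that the first step has length $O_P(1/m)$.

This step changes every other residual by $O_P(\bar\rho/m)$, uniformly a relative change of $o_P(1)$. So the second step also has length $O_P(1/m)$, and $\Theta=O_P(1)$. Since $\bar\rho\to0$ in probability, Lemma 4 gives the result.

(b) Put $y_*=1-1/(2\alpha)$ and $\Phi=\sum_j\phi(c_j)\asymp m$. Fix $k$ and a small $\epsilon>0$. Consider the path through prescribed distinct rows $j_0,\dots,j_k$ with $|c_{j_h}|\le1/\epsilon$, and let $u_h=r_{j_h}(x^{(h)})$. Write $|u_h|=m^{-y_h}$ and restrict to
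$$y_0\in[\epsilon,1-\epsilon],\qquad y_h\in[\epsilon,y_*-\epsilon]\ \ (0<h<k),\qquad y_k\in[y_*+\epsilon,1-\epsilon].$$
The path then has length $o(1)$, and $(u_h)$ has density $(1+o(1))\prod_h\phi(c_{j_h})$. We claim that, given $(u_h)$, the total weight at each of $x^{(0)},\dots,x^{(k)}$ is $(2+o_P(1))\Phi\log m$.

The unprescribed rows are independent of the path. W.h.p. none has weight above $m\sqrt{\log m}$. After truncation at that level, their total weight has mean $(2+o(1))\Phi\log m$ and variance $O(m^2\sqrt{\log m})$.

For the prescribed rows, condition also on those preceding $j_h$. Then $a_{j_h}$ is uniform on a slice of the sphere perpendicular to $e^{(h)}$, and $e^{(h)}$ is w.h.p. nearly orthogonal to the span of the preceding rows. For nonzero $v$ in that span, $\sqrt n\langle a_{j_h},v\rangle/\|v\|$ is thus tight with bounded density. For any number $y$ fixed by the conditioning, it follows that w.h.p.
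$$|y+\langle a_{j_h},v\rangle|\ge\ell^{-1}\max(|y|,\|v\|/\sqrt n).$$
Taking $y=u_h$ bounds the residual of $j_h$ at earlier points. Taking $v=-u_ha_{j_{h'}}$, for $h'<h<k$, bounds the residual of $j_{h'}$ at $x^{(h+1)}$. All these residuals are at least $m^{-1+\epsilon-o(1)}$. The prescribed rows therefore have weight $o_P(m)$, proving the claim.

Now integrate $\prod_h\phi(c_{j_h})/(2\Phi|u_h|\log m)$ over the restricted region and sum over the prescribed rows. The method follows such a path with probability at least $y_*^{k-1}(1-y_*)$, up to an error that vanishes as $n\to\infty$ and then $\epsilon\to0$.

At the last step, $\bar\rho\,\Theta\le C\bar\rho\,|u_k|m\log m\le m^{-\epsilon+o(1)}$. By Lemma 4 the method then locks w.h.p., with $N=k+1$ and total path length $o(1)$. The lower bounds sum to one over $k$, so each is a limit. ∎

#### 2.1.2 Exponents $q<1$

**Theorem 6 (Limit law).** *Let $c=0$ and $\alpha>5/4$.*

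*(a) If $1/2<q<1$ and $\mathcal E$ is a standard exponential variable, then*
$$\big(pN,\;-np\log\mathcal R\big)\Rightarrow\big(\mathcal E,\;(1-q)\mathcal E\big).$$

*(b) If $0<q\le1/2$, then for every $\epsilon>0$, w.h.p. $N\ge Mn^{-\epsilon}$ and $\mathcal R\le\exp(-Mn^{-1-\epsilon})$.*

**Corollary 7 (Phase transition).** *Let $c=0$, $\alpha>5/4$ and*
$$q_c=\alpha+\tfrac32-\sqrt{\alpha^2+\alpha+\tfrac94}.$$
*If $q>q_c$, then $\mathcal R\to1$ in probability. If $0<q<q_c$, then w.h.p. $\mathcal R\le\exp(-n^\epsilon)$ for some $\epsilon>0$. If $q=q_c$ and $np\to\lambda\in(0,\infty)$, then $\mathbb P(\mathcal R\le y)\to y^{\lambda/(1-q)}$ for $0<y<1$.*

*Proof.* For $1/2<q<1$ we have $1/p=n^{(\alpha-q/2)(1-q)/q+o(1)}$. The exponent decreases in $q$ and equals one at $q_c\in(1/2,1)$. Apply Theorem 6(a) in this range, Theorem 6(b) for $q\le1/2$, and Theorem 5 for $q\ge1$. ∎

For example, $m=n^2$ gives $q_c=(7-\sqrt{33})/2\approx0.628$.

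## 3 Proof of the Limit Law

The plan is to show that each newly sampled row starts a locked pair with probability $(1+o(1))p$, and that all other ways of locking are negligible. The second part is harder, because rows sampled long ago may be sampled again and are correlated with the iterate.

Throughout, $c=0$ and $0<q<1$. We write $X\lesssim Y$ for $X\le\ell^CY$. We follow the method until it has used $K$ rows, where
$$K=\lceil y/p\rceil\ \ (q>1/2),\qquad K=\lceil Mn^{-\epsilon/2}\rceil\ \ (q\le1/2),$$
with $y>0$ fixed and $\epsilon>0$ small. Choose $\delta>0$ such that, for large $n$,
$$K\le Mn^{-2\delta},\qquad m\ge n^{5/4+2\delta}.\tag{2}$$
Then choose $0<s<\min(q,1-q)$ so close to this minimum that
$$KM^{-s/q}\le n^{\delta(1-q)/2}\ \ (q>1/2),\qquad KM^{-s/q}\le n^{-\delta}\ \ (q\le1/2).\tag{3}$$

### 3.1 A continuous-time embedding

Let $z=\sqrt n\,e/\|e\|$ be the normalized current error. In this section $r_j=\langle a_j,z\rangle$. Let row $j$ fire at rate $w(a_j,z)=f(|\langle a_j,z\rangle|)$. The jump chain is Algorithm 1. Infinitely many jumps may occur in finite time, which we call explosion.

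Let $U$ be the set of rows used so far. A step is *fresh* if its row is new, and *old* otherwise. For a step on row $a$, we write $u=\langle a,z\rangle$ for the residual just before it. Let $T_k$ be the time of the $k$th fresh step, with $T_k=\infty$ if there is none. Let $\zeta_0$ be the minimum of $T_K$ and the explosion time. Put
$$S=\frac{\ell K}m,\qquad\kappa=\int w(a,z)\,\mu(da)=\kappa_q+o(1),$$
$$\pi_z(da)=\frac{w(a,z)}\kappa\,\mu(da),\qquad\Lambda_\tau(a)=\int_0^\tau w(a,z_{\tau'})\,d\tau'.$$
The *past* consists of the jump times and the indices and vectors of the sampled rows.

**Lemma 8.** *Uniformly for $\tau\le S$ and $|U|\le K+1$, given the past, fresh steps occur at total rate $(1+o(1))\kappa m$. The rate of fresh steps with row in $da$ lies between*
$$(1-o(1))\,e^{-\Lambda_\tau(a)}\kappa m\,\pi_z(da)\quad\text{and}\quad(1+o(1))\,\kappa m\,\pi_z(da).$$
*Moreover, $\zeta_0\le S/2$ w.h.p.*

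*Proof.* An unused row $a$ enters the likelihood of the past only through the factor $e^{-\Lambda_\tau(a)}$. The unused rows are therefore conditionally independent with law $\nu\propto e^{-\Lambda_\tau}\mu$, and the fresh rate is $(m-|U|)w(a,z)\nu(da)$.

Since $\int\Lambda_\tau\,d\mu=\kappa\tau=o(1)$, Jensen's inequality gives $e^{-\Lambda_\tau}\mu\le\nu\le e^{\kappa\tau}\mu$. This proves the displayed bounds. The measure $e^{\kappa\tau}\mu-\nu$ has mass $o(1)$ and $w$ is uniformly integrable under $\mu$, which gives the total rate. Finally, $\mathbb E\min(\zeta_0,S)\le CK/m$, and Markov's inequality applies. ∎

In particular, before time $S$ the row of a fresh step has conditional law at most $(1+o(1))\pi_z$. A given used row $j$ is sampled next with probability at most $C|r_j|^{-q}/m$.

### 3.2 The main locking mechanism

Let $a$ be the row sampled at $T_k$. Let $B_k$ be the event that the next step uses a fresh row $a'$ and the following step uses $a$, both before time $S$. Let $E_k$ be the event that the next step uses a fresh row $a'$ and the method then alternates between $a$ and $a'$ forever.

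**Lemma 9.** *Let $q>1/2$. Uniformly in $k\le K$,*
$$\mathbb P(B_k)\le(1+o(1))\,p\,\mathbb P(N\ge k),\qquad\mathbb P(E_k)\ge(1-o(1))\,p\,\mathbb P(T_k\le S/2).$$

*Proof.* Condition on $T_k$ and on the past before it. Let $z^-$ and $z$ be the states before and after the step on $a$. Put
$$u_0=\langle a,z^-\rangle,\qquad u=\langle a',z\rangle,\qquad g=\sqrt n\langle a,a'\rangle.$$
After the step on $a'$, row $a$ has rate $(n-u^2)^{q/2}|gu|^{-q}$. Since $a\perp z$, Lemma 8 bounds the conditional probability of $B_k$ by $1+o(1)$ times
$$\frac1\kappa\iint\frac{|u|^{-q}\,\phi_n(u,g)}{1+\kappa M|gu|^q}\,du\,dg,\tag{4}$$
where $\phi_n$ is the density in (F1) for two orthonormal vectors. Substitute $u=(\kappa M)^{-1/q}v/|g|$. Dominated convergence and
$$\int_0^\infty\frac{v^{-q}}{1+v^q}\,dv=\frac{\pi}{q\sin(\pi(1-q)/q)}$$
show that (4) equals $(1+o(1))p$.

For the lower bound, fix $R$ and restrict to the region where $|u_0|$, $|g|$ and $M^{1/q}|u|$ lie in $[1/R,R]$. The fraction of (4) lost tends to zero as $R\to\infty$. Let $\mathbb Q$ be the law $\pi_{z^-}\otimes\mu$ of $(a,a')$ conditioned on this region. There the factor $|u|^{-q}/(1+\kappa M|gu|^q)$ varies by a bounded ratio, so we may discard sets of $\mathbb Q$-probability $o(1)$. We check two properties, with constants depending on $R$.

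*Earlier rows have total rate $o(m)$ throughout the alternation.* Let $j$ be a row used before $T_k$. If $\langle a_j,z^-\rangle^2>n/2$, its residual at $z$ is at least $\sqrt{n/2}-R$. Otherwise $\langle a_j,a\rangle$ has density at most $C\sqrt n$ given $u_0$. In both cases $\mathbb E_{\mathbb Q}|\langle a_j,z\rangle|^{-q}\le Cn^{q/2}$.

By (2), the earlier rows therefore have total rate at most $mn^{-\delta}$ at $z$, with $\mathbb Q$-probability $1-o(1)$. Each of their residuals is then at least $m^{-1/q}n^{\delta/q}$. We may also assume $|\langle a_j,a'\rangle|\le\ell/\sqrt n$ for all of them. The entire alternation moves these residuals by at most $C\ell|u|/\sqrt n\le C\ell m^{-1/q}$, which is negligible.

*We have $\Lambda_{T_k}(a')=o(1)$.* Let $z'$ be an earlier state, and let $P$ be the projection onto $\{z^-,z'\}^\perp$. The angle $\vartheta$ between $z$ and $z'$ satisfies $\sin\vartheta\ge|u_0|\|Pa\|/\sqrt n$. Given $a$ and $u$, the variable $\langle a',z'\rangle$ has density at most $C/\sin\vartheta$. Hence
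$$\mathbb E_{\mathbb Q}\,w(a',z')\le Cn^{q/2}\,\mathbb E_{\mathbb Q}\|Pa\|^{-q}\le Cn^{q/2}.$$
It follows that $\mathbb E_{\mathbb Q}\Lambda_{T_k}(a')\le CSn^{q/2}=o(1)$.

During a further time $\ell/m$ at the state $z$, $\Lambda(a')$ grows by only $O(M\ell/m)=o(1)$. By Lemma 8, the next step therefore uses a row in $da'$ within that time with probability at least $(1-o(1))\pi_z(da')$. Row $a$ follows within another $\ell/m$ with probability $(1-o(1))/(1+\kappa M|gu|^q)$.

The $h$th subsequent alternation step has rate at least $c_0m(\sqrt n/R)^{qh}$, against a competing rate $O(m)$. So w.h.p. all these steps occur, within total time $o(1/m)$. Letting $R\to\infty$ finishes the proof. ∎

### 3.3 Control of the used rows

For $j\in U$, put
$$\xi_j=1+K^{-1}\sum_{i\in U\setminus\{j\}}|\sqrt n\rho_{ij}|^{-s}.$$
Call a step *exceptional* in any of the following cases:

- It is fresh with $|u|>\ell$.
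- It is old with $|u|>\sqrt n/\ell^2$.
- After it, the used rows violate the bounds in (F2), or $\sum_{j\in U}\xi_j^2>\ell K$.

Let $\zeta$ be the minimum of $\zeta_0$, $S$ and the time of the first exceptional step.

**Lemma 10.** *W.h.p., $\zeta=\zeta_0$ and no exceptional step occurs up to that time. Before $\zeta$ we have $\sum_{j\in U}r_j^2\lesssim K$. The error $e$ at time $\zeta_0$ satisfies*
$$n\log\big(\|e^{(0)}\|^2/\|e\|^2\big)=(1-q)\min(N,K)+o_P(K).\tag{5}$$

*Proof.* Fresh steps with $|u|>\ell$ have total probability at most $CKe^{-c_0\ell^2}$. By (F2), at most $2\ell^6$ used rows have $|r_j|>\sqrt n/\ell^2$ at any time. Each has rate at most one, and $S\ell^6\to0$.

Next, Cauchy–Schwarz gives $\sum\xi_j^2\le2K+2K^{-1}\sum_{i\ne j}|\sqrt n\rho_{ij}|^{-2s}$. Consider each pair at the moment its later row $j$ is first sampled. If $r_i^2\le n/2$, then (F1) gives $\mathbb E|\sqrt n\rho_{ij}|^{-2s}\le C$, because $2s<1$. These pairs contribute $O_P(K^2)$.

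At most two used rows have $r_i^2>n/2$ at a time. For these, Hölder's inequality gives $\mathbb E|\sqrt n\rho_{ij}|^{-s}\le C$, because $q+s<1$. These terms sum to $O_P(K)$, so their squares sum to $O_P(K^2)$. With Lemma 8, this proves the first assertion.

If $K>n/\ell^2$, then $\sum_Ur_j^2\le n\|A_U\|^2\lesssim K$. Otherwise let $Q$ project onto the span of the used rows. The component $(I-Q)e$ equals $(I-Q)e^{(0)}$, and $\|e\|\le\|e^{(0)}\|$. Hence $\|Qz\|\le\|Qz^{(0)}\|\le2\ell\sqrt K$ by (F2), and again $\sum_Ur_j^2\lesssim K$.

Each step multiplies $\|e\|^2$ by $1-u^2/n$, and $u^2/n=o(1)$ for non-exceptional steps. Old steps accumulate $u^2$ at rate $\sum_U|r_j|^{2-q}\lesssim K$, so they contribute $o_P(K)$ by time $S$. For fresh steps, $u^2$ has bounded conditional variance and conditional mean
$$\kappa_q^{-1}\int|y|^{2-q}\phi(y)\,dy+o(1)=1-q+o(1).$$
Doob's inequality gives (5). ∎

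We next show that used rows rarely have small residuals. Let $\psi$ be the even convex function with $\psi(0)=0$ and $\psi''(r)=(|r|+n^{-1/2})^{-1}$. Let $D_k$ be the value of $\sum_{j\in U}\xi_j\psi''(r_j)$ just before $T_k$.

**Lemma 11.** $\ \mathbb E\sum_{k:\,T_k\le\zeta}D_k\lesssim K(K+n)$.

*Proof.* Put $\Psi=\sum_U\xi_j\psi(r_j)$ and $G=\sum_U\xi_j\psi'(r_j)a_j$. Since $|\psi'|\lesssim1$ on $[-\sqrt n,\sqrt n]$, before $\zeta$ we have $0\le\Psi\lesssim K$ and $\|G\|\lesssim\sqrt K\|A_U\|$.

A step on row $a$ replaces $z$ by $z-ua$, rescales it by a factor at least one, and may enlarge $U$ and the $\xi_j$. Only the first operation can decrease $\Psi$. Taylor's formula therefore gives
$$\Delta\Psi\ge-|u\langle a,G\rangle|+c_0Y,$$
where, for a fixed large $R$,
$$Y=\frac1n\sum_{j\in U}\xi_j\psi''(r_j)\,\mathbf 1\big\{R^{-1}\le\sqrt n\,|u\langle a,a_j\rangle|\le R\big\}.$$
At a fresh step, each indicator has conditional probability at least $1/2$, by (F1) and the uniform integrability of $w$. So the conditional mean of $Y$ at $T_k$ is at least $D_k/(2n)$.

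At a fresh step, $|u\langle a,G\rangle|$ has conditional mean at most $C\|G\|/\sqrt n\lesssim(K+n)/n$. Old steps accumulate this quantity at rate
$$\sum_{j\in U}|r_j|^{1-q}|\langle a_j,G\rangle|\lesssim\sqrt K\,\|A_U\|\,\|G\|\lesssim K(K+n)/n,$$
for a time at most $S\le1$. Sum over all steps before $\zeta$, and note that a step at $\zeta$ has $Y\lesssim K$. We obtain $\mathbb E\sum Y\lesssim K(K+n)/n$, as required. ∎

### 3.4 Other mechanisms are negligible

**Lemma 12.** *If $q>1/2$, then w.h.p. either $N\ge K$ or some $B_k$ with $k\le K$ occurs. If $q\le1/2$, then w.h.p. $N\ge K$.*

*Proof.* Call a step *regular* if it is fresh with $|u|\ge n^{-\delta}$, and *irregular* otherwise. Put $\eta=n^{-\delta(1-q)}$, and fix $L\ge2$ with $K\eta^L\le1/n$. The first two steps are always fresh, and w.h.p. they are regular.

If $N<K$, then up to an event of probability $o(1)$ there are infinitely many steps before $\zeta$, and finitely many are regular. So there is a first step $t$ at which one of the following happens:

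- a *return*, meaning $i_t=i_{t'}$ for some $t'$ with $0<t-t'\le2L$;
- a *run*, meaning that the last $L$ steps are irregular.

We bound both by using the randomness of a recent regular row.

**Step 1: short words.** Condition on the past just before a time $T_k\le\zeta$, and let $z,U,r_j,\xi_j$ refer to that moment. A *word* consists of consecutive steps before $\zeta$ on distinct rows $v_0,\dots,v_d$, with $d\le2L$, where step $0$ occurs at $T_k$ and is regular. Fix which positions are fresh, and which row of $U$ each old position uses. Without renormalization, the residuals of the steps are
$$u_h=\langle v_h,z\rangle-\sum_{h'<h}u_{h'}\langle v_h,v_{h'}\rangle.$$
Renormalization only enlarges them. By Lemma 8, the probability of the word is at most
$$C\int\prod_{h\text{ old}}\frac{|u_h|^{-q}}m\prod_{h\text{ fresh}}|u_h|^{-q}\,\mu(dv_h),\tag{6}$$
where the integral is over the fresh rows compatible with the word.

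Use as coordinates $\langle v_h,z\rangle$ for fresh $h$, and $\sqrt n\langle v_h,v_{h'}\rangle$ for pairs with a fresh member. A non-exceptional step changes the residual of another row of the word by at most $1/\ell$. Hence all coordinates lie in $[-2\ell,2\ell]$, and the Gram matrix of $z/\sqrt n,v_0,\dots,v_d$ is $I+o(1)$. Applying (F1) to one fresh row at a time shows that the coordinates have bounded joint density on this region. We may therefore integrate against Lebesgue measure.

Assign position $h$ the coordinate $g_h=\langle v_h,z\rangle$ if it is fresh, and $g_h=\sqrt n\langle v_h,v_0\rangle$ if it is old. Then $u_h$ does not involve any later $g_{h'}$. It is affine in $g_h$, with slope $1$ or $-u_0/\sqrt n$ respectively. We integrate $g_d,\dots,g_0$ in that order and the unassigned coordinates last, using
$$\int_{-2\ell}^{2\ell}|y+\sigma g|^{-\gamma}\,dg\lesssim|\sigma|^{-\gamma}\qquad(0<\gamma<1,\ y\in\mathbb R).\tag{7}$$
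Even with $|u_h|^{-q}$ replaced by $1+|u_h|^{-q}$, each position contributes at most the following factor, up to logarithms:

| Position | Factor |
|---|---|
| fresh | $1$ |
| fresh and irregular | $\eta$ |
| old, with a specified row | $n^\delta/M$ |
| old, summed over $U$ | $Kn^\delta/M\le\eta$ |

Thus every irregular position gains a factor $\eta$.

**Step 2: runs.** If step $t$ completes a run and is not a return, then steps $t-L,\dots,t$ form a word with $L$ irregular positions. Summing over $k$, this has probability $\lesssim K\eta^L$, which tends to zero polynomially.

**Step 3: returns across a regular step.** Suppose step $t$ is a return. Let $t_0$ be the last regular step before $t$ other than $t'$. No run has occurred earlier, so $t-t_0\le2L$.

If $t_0>t'$, then steps $t_0,\dots,t$ form a word whose last row is among the $2L$ rows used most recently before $t_0$. The total probability is $\lesssim Kn^\delta/M\le n^{-\delta}$.

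**Step 4: the remaining returns.** If $t_0<t'$, then steps $t_0,\dots,t-1$ form a word $v_0,\dots,v_d$. The return is to some $v_i$ with $1\le i<d$, and every position other than $0$ and $i$ is irregular.

Put $\rho=\langle v_i,v_d\rangle$. The residual of $v_i$ after the word has the form $\rho(y-u_d)$, where $y$ does not involve $g_d$. Since $\min(1,X)\le X^{s/q}$, the return multiplies the integrand of (6) by at most
$$CM^{-s/q}\,|\sqrt n\rho|^{-s}\,|y-u_d|^{-s}.$$

*Suppose position $d$ is fresh.* Hölder's inequality and (7) give $\int|u_d|^{-q}|y-u_d|^{-s}dg_d\lesssim1$. Also $\sqrt n\rho$ is an unassigned coordinate, so its factor integrates to $\lesssim1$. Summing over $k$ gives probability $\lesssim KM^{-s/q}$. There is a further factor $\eta$ unless $d=2$, $i=1$ and position $1$ is regular. In that case $B_{k+1}$ occurs.

*Suppose position $d$ is old, with row $j$.* Write $u_d=u^\circ-u_0g_d/\sqrt n$. Then
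$$\int|u_d|^{-q}|y-u_d|^{-s}\,dg_d\lesssim n^{\delta+s/2}\big(|u^\circ|+n^{-1/2}\big)^{-q}.$$
If $|u^\circ|\ge4\ell^2/\sqrt n$, this follows from $|u_d|\ge|u^\circ|/2$ and (7). Otherwise it follows from Hölder's inequality and (7) with $\gamma=q+s$.

Since $|u^\circ-r_j|\le\ell n^{-1/2}\sum_{h<d}|u_h|$, we have
$$\big(|u^\circ|+n^{-1/2}\big)^{-q}\lesssim\big(1+\psi''(r_j)\big)\prod_{h<d}\big(1+|u_h|^q\big).$$
The product replaces each $|u_h|^{-q}$ by $1+|u_h|^{-q}$, which Step 1 allows.

If position $i$ is fresh, the factor $|\sqrt n\rho|^{-s}$ again integrates to $\lesssim1$. If it is old, summing over its row gives at most $(n^\delta/M)K\xi_j\le\xi_j$. After summing over $j$, the conditional probability is
$$\lesssim M^{-s/q}\,n^{\delta+s/2}\,(K+D_k)/m.$$
By Lemma 11, (2) and $s\le\min(q,1/2)$, the total over $k$ is
$$\lesssim KM^{-s/q}\,\frac{n^{\delta+s/2}(K+n)}m\lesssim n^{-\delta}KM^{-s/q}.$$

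For $q\le1/2$, all bounds in Step 4 tend to zero by (3). For $q>1/2$, all do except the one in which $B_{k+1}$ occurs. ∎

We can now assemble the pieces.

*Proof of Theorem 6.* Part (b) follows from Lemma 12, (5) and the monotonicity of the error.

For (a), note that $E_k\subset\{N=k+1\}$, so these events are disjoint. By Lemma 8, $\mathbb P(T_k\le S/2)=\mathbb P(N\ge k)-o(1)$ uniformly in $k\le K$. Since $pK=O(1)$, Lemmas 9 and 12 give matching lower and upper bounds:
$$\mathbb P(N<K)=p\sum_{k\le K}\mathbb P(N\ge k)+o(1).$$
Every subsequential limit $F$ of the monotone functions $y\mapsto\mathbb P(pN\ge y)$ therefore satisfies $1-F(y)=\int_0^yF$. Hence $F(y)=e^{-y}$.

On $\{N<K\}$, the error at time $\zeta_0$ is the final error. There (5) gives $-np\log\mathcal R=(1-q)pN+o_P(1)$. Letting $y\to\infty$ completes the proof. ∎

**Remark 3.** Only Lemma 12 uses $\alpha>5/4$. For every $\alpha\ge1$ and $1/2<q<1$, Lemma 9 and $\sum_k\mathbb P(E_k)\le1$ give $N=O_P(1/p)$. If $\alpha\le5/4$, then $1/p=o(n)$. By (5) and Theorem 5, $\mathcal R\to1$ in probability for every $q>1/2$ in this range.

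## 4 Conclusions and Discussion

Inverse weighting treats a small residual as evidence that an equation is reliable. The Kaczmarz step itself creates small residuals, so the rule ends up favoring the equations it has just used. In exact arithmetic it stops at a point that satisfies two of them. On the Gaussian systems of Corollary 7, this is harmless for $q<q_c$ and prevents all appreciable progress for $q>q_c$, a range that contains every exponent tested in [1]. Theorem 2 shows that weakening the singularity cannot give almost sure recovery from corruption.

### 4.1 Future Work

For $1\le\alpha\le5/4$, we have shown that every $q>1/2$ fails, but we have not located the transition. For $q\le1/2$, we have only a lower bound on $N$. We expect that locking then requires several unlikely returns in succession, so that the exponent in (1) changes.

It would also be useful to analyze the method when residuals below a tolerance receive weight zero. This models floating-point arithmetic and could predict how the slow progress reported in [1] depends on machine precision.
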